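\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\o{\omega}
\def\O{\Omega}
\def\t{\theta}
\def\la{\lambda}
\def\La{\Lambda}
\def\Ind{{\mathbb{I}}}
\def\ZZ{{\mathbb{Z}}}
\def\R{{\mathbb{R}}}
\def\XN{\ell_2^{\scriptscriptstyle BL}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\title{Sharp accuracy limits for the truncated time domain equation\\ for band-limited extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The future of a band-limited sequence solves an infinite linear system whose right-hand side is computed from the past. Dokuchaev proposed to forecast by adding a Tikhonov parameter $\rho$ to this system and truncating its matrix to size $N\times N$. This paper finds the exact worst-case accuracy of that method as $N\to\infty$. The inputs have unit energy and a fixed band $[-\O,\O]$, their entire past is known without noise, and $\rho$ does not depend on the input. The best parameter is asymptotic to $1/(2\pi(\pi-\O)N)$, and the best one-step error is asymptotic to $(2\pi(\pi-\O)N)^{-(1-\O/\pi)/2}$. The error on the first $L$ steps can be made to vanish if and only if $L\le (\cot(\O/2)/(2\pi)+o(1))\log N$. No choice of $\rho$ as a function of $N$ gives $\ell_2$-convergence for all band-limited inputs. In contrast, if the spectrum of the input stays at a fixed distance from $\pm\O$, then a suitable exponentially small $\rho$ gives exponential accuracy on a horizon proportional to $N$.
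\end{abstract}

\begin{IEEEkeywords}
Band-limited extension, finite section method, Tikhonov regularization, lower bounds, orthogonal polynomials.
\end{IEEEkeywords}

\section{Introduction}
We study how accurately a band-limited sequence can be extended from its past by a finite linear system in the time domain. A sequence with spectrum in $[-\O,\O]$, $\O<\pi$, is unchanged by the ideal low-pass filter. Written at the future times, this fact is a linear equation $y=Ay+a(x)$ for the future $y$, where $A$ is a semi-infinite sinc matrix and $a(x)$ depends only on the past. Dokuchaev \cite{D} based a forecasting method on this equation. To make it computable, he introduced a Tikhonov parameter $\rho$ and replaced $A$ by its $N\times N$ section $A_N$. He proved that the effect of this replacement vanishes as $N\to\infty$ for each fixed $\rho>0$, and asked whether the underlying resolvent estimate can be improved for a given $N$. The convergence result was carried over to other sets of missing values in \cite{D2}. Neither paper gives a rate. Moreover, a fixed $\rho>0$ leaves a bias, so that recovery of the true future requires $\rho\to0$ together with $N\to\infty$.

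The limits of the extrapolation problem itself are well understood. Slepian \cite{S78} found that the optimal one-step error from $n$ past samples decays geometrically. Landau \cite{L86} obtained exponential accuracy on a horizon proportional to $n$. Recently, Huang and Zhang \cite{HZ} showed that the optimal error over one sampling interval, for unit energy, lies between $\sqrt{\O/\pi}\sin^n(\O/2)$ and four times this number. Systems with the matrix $I-A_N$ are also classical in the restoration of a block of lost samples from data on both sides \cite{Marks,DJV,F94}, where they are exact for band-limited inputs. Our setting differs from both. The truncated equation is this restoration scheme with all samples after time $N$ wrongly set to zero. The question is how far the resulting error travels back towards the present.

We answer this question with exact constants. The band is fixed, the inputs are band-limited with unit energy, their whole past is observed without noise, and $\rho$ may depend on $N$ but not on the input. Put $\t=\O/\pi$. If $\rho\to0$ and $\log(1/\rho)=o(N^{1/4})$, then the squared worst-case one-step error is asymptotic to
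\[
\rho^{-\t}\Bigl(\t\rho+\frac1{2\pi^2N}\Bigr).
\]
The first term is the bias, and the second is the price of truncation. Still smaller values of $\rho$, including $\rho=0$, make the error diverge (Theorem \ref{Th1}). Hence the best one-step rate of the method is $N^{-(1-\t)/2}$, although the problem admits an exponential rate. We find the optimal parameter and error for every fixed horizon (Theorem \ref{Th2}), and show that the size of the matrix has to be exponential in the horizon (Theorem \ref{Th3}). We also show that the convergence result of \cite{D} cannot be improved to a joint limit in $\ell_2$, however slowly $\rho$ decreases (Theorem \ref{Th4}). The polynomial barrier is caused by the edges of the band: with a guard band and a suitable $\rho$, the same equation is exponentially accurate (Theorem \ref{Th5}).

The proofs use polynomials orthogonal on the unit circle with a weight equal to $\rho$ on the band and $1+\rho$ outside it. Their asymptotics are known for fixed $\rho$ \cite{DIK} and for $\rho$ exponentially small in $N$ \cite{CC1,CC2}. The optimal value $\rho\asymp1/N$ falls between these regimes, and a lower bound has to cover all $\rho$ at once. We do not use these asymptotics. We start from the differential system satisfied by such polynomials and their functions of the second kind, which is a known tool; see Magnus \cite{Mag,Mag2} and Forrester and Witte \cite{FW}. The main step is an identity in the spirit of Lommel's integrals for Bessel functions. It expresses the in-band energy of the error filter through a boundary value at the band edge, and this value can be computed exactly.

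\section{Some definitions and background}
We keep the notation of \cite{D}. The space $\ell_2$ consists of real square-summable sequences on $\ZZ$, and $\ell_2^+$ is the subspace of sequences supported on $\ZZ^+=\{1,2,\dots\}$. We write $x(t)=\frac1{2\pi}\int_{-\pi}^\pi X(e^{i\o})e^{i\o t}d\o$ and call the support of $X$ the spectrum of $x$.

Throughout, $\O\in(0,\pi)$ is fixed, $\t=\O/\pi$, and $\XN$ is the space of $x\in\ell_2$ with spectrum in $[-\O,\O]$. The orthogonal projection onto $\XN$ is the convolution $x\mapsto h\circ x$, where $h(t)=\sin(\O t)/(\pi t)$ and $h(0)=\t$. With $D_N=\{1,\dots,N\}$, let
\[
Ay=\Ind_{\ZZ^+}(h\circ y),\qquad A_Ny=\Ind_{D_N}\bigl(h\circ(\Ind_{D_N}y)\bigr),\qquad
a(x)=\Ind_{\ZZ^+}\bigl(h\circ(\Ind_{\{t\le0\}}x)\bigr).
\]
For $\rho\ge0$, the forecast $y_{\rho,N}\in\ell_2^+$ is the unique solution of
\begin{equation}
(1+\rho)y=A_Ny+a(x); \label{eqN}
\end{equation}
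see \cite[Lemma 4]{D}.

Let $x\in\XN$. Its future $x_+=\Ind_{\ZZ^+}x$ satisfies $x_+=Ax_++a(x)$. By \cite[Corollary 1]{D}, for fixed $\rho>0$, the forecasts converge in $\ell_2^+$ to $y_\rho=((1+\rho)I-A)^{-1}a(x)$. Further, $x_+-y_\rho=\rho((1+\rho)I-A)^{-1}x_+$. Since $0\le A\le I$ and $1$ is not an eigenvalue of $A$ \cite[Lemma 3]{D}, the spectral theorem gives
\begin{equation}
\lim_{\rho\to0+}\ \lim_{N\to\infty}\|y_{\rho,N}-x_+\|_{\ell_2}=0,\qquad x\in\XN. \label{iter}
\end{equation}

For $1\le L\le N$, we define the worst-case error on the horizon $L$ by
\[
E_L(\rho,N)=\sup\Bigl\{\max_{1\le t\le L}|y_{\rho,N}(t)-x(t)|:\ x\in\XN,\ \|x\|_{\ell_2}\le1\Bigr\}.
\]
For comparison, the zero forecast has worst-case error $\sqrt\t$. We put
\[
\la=\log(1+1/\rho),\qquad \La=1+\la,
\]
with $\la=\La=\infty$ for $\rho=0$. The letters $c,C$ denote positive constants that may change from line to line. In the statements of the theorems, these constants and those in $O(\cdot)$ depend only on $\O$. The sign $\sim$ means that the ratio tends to $1$ as $N\to\infty$.

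\section{The main results}
\subsection{The error for a given regularization parameter}
\begin{theorem}\label{Th1}
There exists $N_0=N_0(\O)$ such that the following holds for all $N\ge N_0$ and $\rho\ge0$.
\begin{enumerate}
\item[(i)] If $\La\le N^{1/4}$, then
\[
E_1(\rho,N)^2=\frac{\t\rho+(2\pi^2N)^{-1}}{\rho^\t(1+\rho)^{1-\t}}\,\bigl(1+O(\La^{3/2}N^{-1/2})\bigr).
\]
\item[(ii)] If $\La>N^{1/4}$, then $E_1(\rho,N)\ge\exp(c\min\{\La,N\})$. In particular, $E_1(0,N)\ge e^{cN}$.
\end{enumerate}
\end{theorem}
Thus $E_1(\rho_N,N)\to0$ if and only if $\rho_N\to0$ and $N\rho_N^\t\to\infty$. Regularization is necessary even though the data are exact and the matrix $I-A_N$ is invertible.

\subsection{Optimal regularization}
\begin{theorem}\label{Th2}
Let
\[
\rho_N^*=\frac1{2\pi(\pi-\O)N}.
\]
For every fixed $L\ge1$,
\[
\inf_{\rho\ge0}E_L(\rho,N)\sim\frac1{(L-1)!}\Bigl(\frac{\sin\O}{\pi}\log N\Bigr)^{L-1}(\rho_N^*)^{(1-\t)/2}.
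\]
A sequence $\rho_N\ge0$ satisfies $E_L(\rho_N,N)\sim\inf_{\rho\ge0}E_L(\rho,N)$ if and only if $\rho_N\sim\rho_N^*$.
\end{theorem}
The rate cannot be improved by fixing the input either.
\begin{corollary}\label{Cor1}
For any sequence $\rho_N\ge0$ and any positive $\eta_N=o(N^{-(1-\t)/2})$, there exists $x\in\XN$ such that $\limsup_{N}|y_{\rho_N,N}(1)-x(1)|/\eta_N=\infty$.
\end{corollary}
\begin{remark}
By (\ref{err}) below, $E_1^2$ is also the mean square one-step error of the method for a centered stationary process with covariance $h$. If this process is observed in independent white noise of variance $r$, then the Szeg\H{o}--Kolmogorov formula gives $(1+r)^\t r^{1-\t}-r$ as the least mean square error of a linear one-step forecast. By Theorem \ref{Th2}, truncation therefore costs asymptotically as much as observation noise of variance $\rho_N^*$.
\end{remark}

\subsection{The attainable horizon}
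For $\tau\in(0,\infty]$, let
\[
\Psi(\tau)=\frac1\pi\arccos\min\Bigl\{1,\ \cos\O+\frac{\sin\O}{2\pi\tau}\Bigr\}.
\]
This function is continuous and non-decreasing, with $\Psi(\infty)=\t$. It vanishes exactly for $\tau\le\cot(\O/2)/(2\pi)$.
\begin{theorem}\label{Th3}
If $L=L(N)$ and $L/\log N\to\tau\in(0,\infty)$, then $\inf_{\rho\ge0}E_L(\rho,N)^2\to\Psi(\tau)$.
\end{theorem}
\begin{corollary}\label{Cor2}
Let $1\le L(N)\le N$. Then $\inf_{\rho\ge0}E_{L(N)}(\rho,N)\to0$ if and only if
\[
\limsup_{N\to\infty}\frac{L(N)}{\log N}\le\frac{\cot(\O/2)}{2\pi}.
\]
\end{corollary}

\section{Stability and robustness under truncation}
The two limits in (\ref{iter}) cannot be merged into one.
\begin{theorem}\label{Th4}
For any sequence $\rho_N\ge0$, the set of $x\in\XN$ such that $\|y_{\rho_N,N}-x_+\|_{\ell_2}\to0$ is of the first Baire category in $\XN$. If $\rho_N\to0$, then $\sup_N\|y_{\rho_N,N}\|_{\ell_2}=\infty$ for all $x\in\XN$ outside a set of the first category.
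\end{theorem}
So no refinement of the resolvent estimate in \cite[Lemma 4]{D} can produce a rule $\rho=\rho_N$ that gives $\ell_2$-convergence on all of $\XN$.

\subsection*{Robustness in the presence of a guard band}
The limits in Theorems \ref{Th2} and \ref{Th3} disappear if the equation is written for a band wider than that of the input.
\begin{theorem}\label{Th5}
There exist $c_*,c>0$, depending only on $\O$, with the following property. Let $0<\Delta\le\O/2$, $c_*N\Delta\ge1$, and $\rho=(e^{c_*N\Delta}-1)^{-1}$. If $x\in\ell_2$ has spectrum in $[-\O+\Delta,\O-\Delta]$, then
\[
|y_{\rho,N}(t)-x(t)|\le10\,e^{-cN\Delta}\|x\|_{\ell_2},\qquad1\le t\le cN\Delta.
\]
\end{theorem}

\section{Proofs}
\subsection{The error filters}
Let $N\ge2$ and $n=N-1$. Functions of $z=e^{i\o}$ are also regarded as functions of $\o$. A prime denotes $d/d\o$, and $\partial=z\,d/dz=-i\,d/d\o$. We write $[f]_k$ for the Fourier coefficient of $f$ at $z^k$, and
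\[
\|f\|^2=\frac1{2\pi}\int_{-\pi}^\pi|f|^2d\o,\qquad\|f\|_\O^2=\frac1{2\pi}\int_{-\O}^\O|f|^2d\o.
\]
Let
\[
w=1+\rho-\Ind_{[-\O,\O]},\qquad\sigma=\cos\o-\cos\O,\qquad s=\frac{\sin\O}{2\pi},
\]
\[
g(z)=\sum_{t\ge1}h(t)z^t=\frac1{2\pi i}\log\frac{1-ze^{-i\O}}{1-ze^{i\O}}.
\]
On the circle, $g$ is smooth except for logarithmic singularities at $\o=\pm\O$. Away from these points,
\begin{equation}
2\Re g=\Ind_{[-\O,\O]}-\t,\qquad\sigma\,\partial g=s. \label{g}
\end{equation}

The first $N$ equations in (\ref{eqN}) have the positive definite matrix $T=\{[w]_{j-k}\}_{j,k=0}^n$. For $0\le j\le n$, put
\[
q_j(z)=\sum_{k=0}^n(T^{-1})_{kj}z^k,\qquad F_j=\sum_{k\le n}[wq_j]_k\,z^k.
\]
Then $[wq_j]_k=\Ind_{\{k=j\}}$ for $0\le k\le n$, and (\ref{eqN}) gives $y_{\rho,N}(j+1)=-\sum_{k<0}[wq_j]_k\,x(k+1)$. Hence
\begin{equation}
x(j+1)-y_{\rho,N}(j+1)=\frac1{2\pi}\int_{-\pi}^\pi F_j\,zX\,d\o,\qquad E_L(\rho,N)=\max_{0\le j<L}\|F_j\|_\O. \label{err}
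\end{equation}
For the second equality, note that the extremal input, with $zX$ proportional to $\bar F_j\Ind_{[-\O,\O]}$, is a real sequence.

We use the following standard facts \cite[Chapters 1 and 2]{Simon}. Let $P_m$ minimize $\|\sqrt w\,P_m\|^2$ among polynomials of degree at most $m$ with $P_m(0)=1$, and let $\mu_m>0$ be the minimum. The polynomial $P_m$ is real, has no zeros in $|z|\le1$, and satisfies
\begin{equation}
[wP_m]_0=\mu_m,\qquad[wP_m]_k=0,\quad1\le k\le m. \label{orth}
\end{equation}
Put $P_m^*(z)=z^mP_m(1/z)$ and $\alpha_m=[P_m]_m$, so that $\alpha_0=1$. For $m\ge1$, we have $|\alpha_m|<1$ and the Szeg\H{o}--Levinson recursion
\begin{equation}
P_m=P_{m-1}+\alpha_mzP_{m-1}^*,\qquad P_m^*=zP_{m-1}^*+\alpha_mP_{m-1},\qquad\mu_m=(1-\alpha_m^2)\mu_{m-1}. \label{lev}
\end{equation}
For $\rho>0$, Szeg\H{o}'s theorem gives
\[
\mu_m\downarrow\mu_\infty=\rho^\t(1+\rho)^{1-\t}=(1+\rho)e^{-\t\la}=\rho\,e^{(1-\t)\la}.
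\]
We abbreviate $P=P_n$ and $\mu=\mu_n$. The Christoffel--Darboux formula reads
\begin{equation}
\mu\sum_{j=0}^nq_j(z)\zeta^j=\frac{P(z)P(\zeta)-z\zeta P^*(z)P^*(\zeta)}{1-z\zeta}. \label{CD}
\end{equation}

By (\ref{orth}), we can write
\[
wP=U+V,
\]
where $U$ contains only the powers $z^k$ with $k\le0$, and $V$ only those with $k\ge N$. Since $q_0=P/\mu$,
\begin{equation}
E_1(\rho,N)=\|U\|_\O/\mu. \label{E1}
\end{equation}
By (\ref{g}), $V+Pg$ is a polynomial. In particular, $U$ and $V$ are smooth for $\o\ne\pm\O$.

The identities in the next lemma are of a known type \cite{Simon,Mag,Mag2,FW}. We prove them in the form needed here.
\begin{lemma}\label{L1}
Let $\rho\ge0$, and put
\[
\beta=\tfrac12\bigl([P]_1+N\alpha_n\alpha_N\bigr),\qquad b_1=-\tfrac12N\alpha_N,\qquad b_2=\tfrac12n\alpha_n,\qquad b=b_1z^n+b_2z^N.
\]
Then $\sigma\,\partial P=\beta P+b\bar P$ on the circle. For $\o\ne\pm\O$,
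\begin{gather}
\sigma\,\partial U=\beta U+b\bar V,\qquad\sigma\,\partial V=\beta V+b\bar U, \label{ode}\\
\Re\bigl(\bar P(U-V)\bigr)=\mu,\qquad|U|^2=|V|^2+\mu w. \label{wr}
\end{gather}
\end{lemma}
{\em Proof of Lemma \ref{L1}.} Consider the polynomial $R=\sigma\,\partial P-\beta P-(b_1+b_2z)P^*$. Its degree is at most $N$, and $[R]_0=[R]_N=0$ by the choice of $\beta$ and $b_2$.

Since $\sigma$ vanishes at the jumps of $w$, we have $w\sigma\,\partial P=\sigma\,\partial(wP)$ in the sense of distributions. Also $[wP^*]_k=[wP]_{n-k}$, so (\ref{orth}) and (\ref{lev}) give $[wP]_N=-\alpha_N\mu$. It follows that, for $1\le k\le n$,
\[
[\sigma\,\partial(wP)]_k=b_1\mu\Ind_{\{k=n\}},\qquad[wP^*]_k=\mu\Ind_{\{k=n\}},\qquad[wP]_k=[wzP^*]_k=0.
\]
Thus $[wR]_k=0$ for $1\le k\le n$. Hence $\int w|R|^2d\o=0$ and $R=0$, which is the equation for $P$.

Multiplying it by $w$, we obtain
\[
(\sigma\,\partial U-\beta U-b\bar V)+(\sigma\,\partial V-\beta V-b\bar U)=0.
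\]
The first bracket contains only powers $z^k$ with $k\le0$, and the second only those with $k\ge n\ge1$. So both vanish, which proves (\ref{ode}).

Finally, $\bar PU$ contains only powers $k\le0$ and has constant term $\mu$, while $\bar PV$ contains only powers $k\ge1$. Their sum $w|P|^2$ is real. Therefore $\bar PV=P\bar U-\mu$, which gives the first identity in (\ref{wr}). Multiplication by $w$ gives the second. $\Box$

\medskip
Put $K=|\beta|+|b_1|+|b_2|$ and $Z=2\bar bUV$. From (\ref{ode}),
\begin{equation}
\sigma\,(|U|^2)'=\sigma\,(|V|^2)'=\Im Z. \label{mod}
\end{equation}

\subsection{Estimates uniform in the regularization parameter}
Let $c_0=(\sin^2\O)/16$.
\begin{lemma}\label{L2}
For all $\rho\ge0$, we have $K\le2N$. If $\La\le c_0N$, then $K\le C\La$ and
\[
|\alpha_m|\le C\La/m,\qquad0\le\log(\mu_m/\mu_\infty)\le C\La^2/N\qquad\hbox{for all }m\ge N/2.
\]
\end{lemma}
{\em Proof of Lemma \ref{L2}.} By (\ref{lev}), $[P_m]_1=\sum_{k=1}^m\alpha_k\alpha_{k-1}$. So $|[P_m]_1|\le m$, which gives $K\le2N$. For $\rho>0$, we have $\rho\le\mu_\infty\le\mu_0\le1+\rho$, and therefore
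\[
|[P_m]_1|\le\frac12+\sum_{k\ge1}\alpha_k^2\le\frac12+\log\frac{\mu_0}{\mu_\infty}\le\La.
\]
In particular, $\alpha_m\to0$.

Evaluate $\sigma\,\partial P=\beta P+b\bar P$ at $\o=\O$. Since $P$ does not vanish there, $|\beta|=|b_1+b_2e^{i\O}|\ge|b_2|\sin\O$. This argument applies to every degree $m\ge1$, so
\[
m|\alpha_m|\sin\O\le\La+(m+1)|\alpha_m||\alpha_{m+1}|.
\]
If $m\ge8\La/\sin^2\O$ and $|\alpha_{m+1}|\le\frac14\sin\O$, this yields
\[
|\alpha_m|\le\frac{2\La}{m\sin\O}\le\frac14\sin\O.
\]
Since $\alpha_m\to0$, downward induction proves these inequalities for all $m\ge8\La/\sin^2\O$. If $\La\le c_0N$, this range includes all $m\ge N/2$. The other bounds follow from the definition of $K$ and from $\log(\mu_m/\mu_\infty)=-\sum_{k>m}\log(1-\alpha_k^2)$. $\Box$

\begin{lemma}\label{L3}
If $0<\Delta\le\O/2$ and $\La\le N\min\{c_0,\Delta\}$, then
\[
|U|^2\le\mu\rho\,\exp\bigl(C\La^{3/2}(N\Delta)^{-1/2}\bigr)\qquad\hbox{for }|\o|\le\O-\Delta.
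\]
\end{lemma}
{\em Proof of Lemma \ref{L3}.} The function $P\bar U$ belongs to the Hardy space $H^2$ and equals $\mu$ at the origin. By (\ref{wr}), $2\Re(P\bar U)=w|P|^2+\mu>0$, so this function is outer. The polynomial $P$ is also outer, with $P(0)=1$. Hence the mean of $\log|U|$ over the circle is $\log\mu$.

Let $u=\log(|U|^2/(\mu w))$. Then $u\ge0$ by (\ref{wr}), and its mean is $\log(\mu/\mu_\infty)\le C\La^2/N$. On $J=[-\O+\Delta,\O-\Delta]$, we have $\sigma\ge c\Delta$. So (\ref{mod}) and $|V|\le|U|$ give $|u'|\le2K/\sigma\le C\La/\Delta$ on $J$.

Put $d=(\La\Delta/N)^{1/2}\le\Delta$. Any $\o\in J$ lies in a subinterval of $J$ of length $d$. Comparing $u(\o)$ with the average of $u$ over this subinterval, we get
\[
u(\o)\le\frac{C\La^2}{Nd}+\frac{C\La d}{\Delta}=2C\La^{3/2}(N\Delta)^{-1/2}.\qquad\Box
\]

The next lemma is the main step.
\begin{lemma}\label{L4}
\begin{enumerate}
\item[(i)] For all $\rho\ge0$ and $N\ge2$, we have $\|U\|_\O^2\ge c\mu/N$.
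\item[(ii)] If $N$ is large, $\La\le N^{1/4}$, and $\varepsilon=\La^{3/2}N^{-1/2}$, then
\[
\|V\|_\O^2=\frac{\mu}{2\pi^2N}\bigl(1+O(\varepsilon)\bigr)+O(\varepsilon\mu\rho).
\]
\end{enumerate}
\end{lemma}
{\em Proof of Lemma \ref{L4}.} For $\o\in[0,\O)$, put
\[
v=|V|^2,\qquad S=|U|^2+|V|^2=\mu\rho+2v,\qquad Q=\beta S+\Re Z.
\]
Clearly, $|Q|\le KS$.

First, let us differentiate $Q$. By (\ref{ode}), $\sigma(UV)'=i(2\beta UV+bS)$. Together with (\ref{mod}), this gives
\[
\sigma\Re\bigl(2\bar b\,(UV)'\bigr)=-2\beta\Im Z=-\beta\sigma S'.
\]
Hence $Q'=2\Re(\bar b'\,UV)$. Since $b'=inb+ib_2z^N$, another use of (\ref{mod}) gives
\begin{equation}
Q'=n\sigma v'+2b_2\Im(z^{-N}UV). \label{Qp}
\end{equation}
The last term is at most $KS$ in modulus.

Second, let us find the limit of $Q$ as $\o\uparrow\O$. By (\ref{ode}),
\[
Q=\Re(\bar U\,\sigma\partial U+\bar V\,\sigma\partial V).
\]
Recall that $V+Pg$ is a polynomial and that $U=\rho P-V$ on the band. For fixed $N$ and $\rho$, it follows from (\ref{g}) that $\sigma\partial V+sP$ and $\sigma\partial U-sP$ are bounded by a multiple of $\sigma(1+|g|)$. Also $U$ and $V$ are bounded by a multiple of $1+|g|$, and $\sigma(1+|g|)^2\to0$. Therefore, by (\ref{wr}),
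\begin{equation}
\lim_{\o\uparrow\O}Q=\lim_{\o\uparrow\O}s\Re\bigl(P(\bar U-\bar V)\bigr)=s\mu,\qquad\lim_{\o\uparrow\O}\sigma v=0. \label{edge}
\end{equation}

Now let $\Phi\in C^1[0,\O]$. Integrate $(\Phi Q)'$ over $[0,\O)$, and integrate the term $n\Phi\sigma v'$ by parts. By (\ref{Qp}) and (\ref{edge}),
\begin{equation}
s\mu\,\Phi(\O)=\bigl[\Phi\,(Q-n\sigma v)\bigr]_{\o=0}-n\int_0^\O(\sigma\Phi)'\,v\,d\o+O\Bigl(K\|\Phi\|_{C^1}\int_0^\O S\,d\o\Bigr). \label{lommel}
\end{equation}

To prove (i), take $\Phi(\o)=\o$. The term at $\o=0$ vanishes. Since $K\le2N$ and $v\le S\le2|U|^2$, we obtain $s\mu\O\le CN\|U\|_\O^2$.

To prove (ii), take $\Phi=(\O-\o)/\sigma$. This function is smooth on $[0,\O]$, with $\Phi(\O)=1/\sin\O$ and $(\sigma\Phi)'=-1$. Since $|V|$ is even, $\int_0^\O v\,d\o=\pi\|V\|_\O^2$. Lemma \ref{L2} gives $K\le C\La$, and Lemma \ref{L3} with $\Delta=\O/2$ gives $v\le C\varepsilon\mu\rho$ at $\o=0$. Thus (\ref{lommel}) becomes
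\[
\frac\mu{2\pi}=\pi n\|V\|_\O^2+O\bigl(N\varepsilon\mu\rho+\La\mu\rho+\La\|V\|_\O^2\bigr).
\]
Since $1/N\le\La/N\le\varepsilon$, statement (ii) follows. $\Box$

\medskip
{\em Proof of Theorem \ref{Th1}.} By (\ref{E1}) and (\ref{wr}),
\[
E_1(\rho,N)^2=\frac{\t\rho}\mu+\frac{\|V\|_\O^2}{\mu^2}.
\]
In case (i), Lemma \ref{L2} gives $\mu=\mu_\infty(1+O(\La^2/N))$, and $\La^2/N\le\varepsilon$. It remains to apply Lemma \ref{L4}(ii).

In case (ii), let $\tilde\La=\min\{\La,c_1N\}$, where $c_1\le c_0$ is a small constant. Let $\tilde\rho\ge\rho$ be the parameter corresponding to $\tilde\La$. For large $N$, we have $\tilde\La\ge N^{1/4}$ and $\tilde\rho\le1$. By its definition as a minimum, $\mu$ is non-decreasing in $\rho$. So Lemma \ref{L2}, applied to $\tilde\rho$, gives
\[
\mu\le2\exp\bigl(-\t(\tilde\La-1)+C\tilde\La^2/N\bigr)\le Ce^{-\t\tilde\La/2}
\]
if $c_1$ is small enough. By Lemma \ref{L4}(i), $E_1^2\ge c/(N\mu)\ge e^{\t\tilde\La/4}$ for large $N$. $\Box$

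\subsection{Longer horizons}
For $\rho>0$, let
\[
G=e^{\la g}=\sum_{k\ge0}G_kz^k,\qquad M_j=\sum_{k=0}^jG_kz^k.
\]
The coefficients $G_k$ are real, and $G_0=1$. By (\ref{g}), both $G$ and $1/G$ are bounded and analytic in the disc, and $w|G|^2=\mu_\infty$ on the circle. In particular,
\begin{equation}
\|P_m/G\|^2=\|P_m^*/G\|^2=\mu_m/\mu_\infty. \label{PG}
\end{equation}
Put $f=P/G-1$, $\tilde f=zP^*/G$, and $\delta_l=|[f]_l|+|[\tilde f]_l|$. Since $f(0)=0$, we have $\|f\|^2=\mu/\mu_\infty-1$. Hence $\delta_l\le2(\mu/\mu_\infty)^{1/2}$.
\begin{lemma}\label{L5}
For $\rho>0$, $0\le j\le n$, and $\o\ne\pm\O$,
\begin{equation}
\bigl|\,\mu|F_j|-|M_jU|\,\bigr|\le\sum_{l=0}^j\delta_l\,|M_{j-l}U|. \label{Fj}
\end{equation}
If $N\to\infty$ and $(L+\La)/\log N$ stays bounded, then $\mu\sim\mu_\infty$ and
\begin{equation}
E_L(\rho,N)\sim\mu^{-1}\max_{0\le j<L}\|M_jU\|_\O. \label{EL}
\end{equation}
\end{lemma}
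{\em Proof of Lemma \ref{L5}.} Let $M_j^*(z)=z^jM_j(1/z)$. Then $G(\zeta)/(1-z\zeta)=\sum_jM_j^*(z)\zeta^j$, and $|M_j^*|=|M_j|$ on the circle. Substitute $P(\zeta)=(1+f(\zeta))G(\zeta)$ and $\zeta P^*(\zeta)=\tilde f(\zeta)G(\zeta)$ into (\ref{CD}). Comparing the coefficients at $\zeta^j$, we get $\mu q_j=R_jP-\tilde R_j\,zP^*$, where
\[
R_j=M_j^*+\sum_{l=0}^j[f]_lM_{j-l}^*,\qquad\tilde R_j=\sum_{l=0}^j[\tilde f]_lM_{j-l}^*
\]
are polynomials of degree at most $j$. Therefore
\[
\mu wq_j=(R_jU-\tilde R_jz^N\bar V)+(R_jV-\tilde R_jz^N\bar U).
\]
The first bracket contains only powers $k\le j$, and the second only powers $k\ge N$. So the first bracket is $\mu F_j$. Since $|V|\le|U|$, we obtain (\ref{Fj}).

Under the additional assumption, Lemma \ref{L2} gives $\mu\sim\mu_\infty$ and $\|f\|\le C\La N^{-1/2}$. Iteration of (\ref{lev}) gives
\[
zP^*=\sum_{k=0}^{L-1}\alpha_{n-k}z^{k+1}P_{n-k-1}+z^{L+1}P_{n-L}^*.
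\]
Dividing by $G$ and using (\ref{PG}) and Lemma \ref{L2}, we find that $|[\tilde f]_l|\le CL\La/N$ for $l<L$. Hence $\sum_{l<L}\delta_l\to0$, and (\ref{EL}) follows from (\ref{err}) and (\ref{Fj}). $\Box$

\medskip
{\em Proof of Theorem \ref{Th2}.} Suppose first that $\rho=\rho_N$ is such that $\la\sim\log N$. The coefficient $G_k$ is a polynomial in $\la$ with leading term $(h(1)\la)^k/k!$, where $h(1)=(\sin\O)/\pi>0$. So, for fixed $j$, we have $|M_j|\sim(h(1)\log N)^j/j!$ uniformly on the circle. Note also that $(2\pi^2N)^{-1}=(1-\t)\rho_N^*$. By (\ref{EL}), (\ref{E1}), and Theorem \ref{Th1}(i),
\begin{equation}
E_L(\rho_N,N)^2\sim\Bigl(\frac{(h(1)\log N)^{L-1}}{(L-1)!}\Bigr)^2(\rho_N^*)^{1-\t}\,\psi\Bigl(\frac{\rho_N}{\rho_N^*}\Bigr),\qquad\psi(\xi)=\t\xi^{1-\t}+(1-\t)\xi^{-\t}. \label{profile}
\end{equation}
The function $\psi$ has a unique minimum $\psi(1)=1$ and tends to infinity at $0$ and at $\infty$. Formula (\ref{profile}) applies, in particular, to $\rho_N=\rho_N^*$.

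It remains to show that it applies to every sequence with $E_L(\rho_N,N)\le2E_L(\rho_N^*,N)$. For such a sequence, $E_1^2\le N^{\t-1+o(1)}$, so case (ii) of Theorem \ref{Th1} is excluded for large $N$. The first term in case (i) gives $e^{-(1-\t)\la}\le N^{\t-1+o(1)}$. Thus $\la\ge(1-o(1))\log N$ and $\rho_N\to0$. The second term then gives $e^{\t\la}/N\le N^{\t-1+o(1)}$. Hence $\la\sim\log N$, as required. $\Box$

\medskip
{\em Proof of Corollary \ref{Cor1}.} The linear functionals $x\mapsto(y_{\rho_N,N}(1)-x(1))/\eta_N$ on $\XN$ have norms $E_1(\rho_N,N)/\eta_N\to\infty$. The uniform boundedness principle applies. $\Box$

\begin{lemma}\label{L6}
Let $L\to\infty$, and let $\rho>0$ vary so that $\la/L\to r\in[0,\infty)$. Then $(\rho/\mu_\infty)\|M_{L-1}\|_\O^2\to\Psi(1/r)$. If in addition $\rho\to0$, then $(\rho/\mu_\infty)\|M_{L-1}\|^2$ has the same limit.
\end{lemma}
{\em Proof of Lemma \ref{L6}.} Let $\chi=\Im g$, so that $\chi'=s/\sigma$. Let $\Gamma=\{\o\ne\pm\O:\ r\chi'<1\}$, and let $\Pi_L$ be the orthogonal projection onto the powers $z^k$ with $k<L$. We claim that, for every fixed $\varphi\in L_2(-\pi,\pi)$,
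\begin{equation}
\|\Pi_L(\varphi e^{i\la\chi})-\Ind_\Gamma\,\varphi e^{i\la\chi}\|\to0. \label{loc}
\end{equation}
The set $\{r\chi'=1\}$ is finite. By density, it suffices to treat smooth $\varphi$ whose support avoids $\pm\O$ and is a compact subset of $\{r\chi'<1\}$ or of $\{r\chi'>1\}$. Consider $k\ge L$ in the first case and $k<L$ in the second. For large $L$ and these $k$, we have $|\la\chi'-k|\ge c_\varphi(L+|k|)$ on the support of $\varphi$. One integration by parts gives $|[\varphi e^{i\la\chi}]_k|\le C_\varphi/(L+|k|)$. The sum of the squares of these bounds tends to zero, which proves (\ref{loc}).

Now
\[
(\rho/\mu_\infty)^{1/2}M_{L-1}=\Pi_L\bigl((\rho/w)^{1/2}e^{i\la\chi}\bigr),
\]
where $\rho/w$ equals $1$ on the band and $\rho/(1+\rho)$ outside it. Apply (\ref{loc}) to the indicators of the band and of its complement. The part of $\Gamma$ inside the band is $\{\sigma>rs\}$, which has length $2\pi\Psi(1/r)$. Both statements follow. $\Box$

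\medskip
{\em Proof of Theorem \ref{Th3}.} For the upper bound, take $\rho=(\log N)^2/N$, so that $\la/L\to1/\tau$. For $j<L$, we have $\|M_j\|\le\|M_{L-1}\|$ and $|M_j|^2\le L\|M_{L-1}\|^2$. By (\ref{wr}),
\[
\frac{\|M_jU\|_\O^2}{\mu^2}\le\frac\rho\mu\|M_{L-1}\|^2\Bigl(1+\frac{L\|V\|_\O^2}{\mu\rho}\Bigr).
\]
The last fraction tends to zero by Lemma \ref{L4}(ii). So (\ref{EL}) and Lemma \ref{L6} give $\limsup E_L^2\le\Psi(\tau)$.

For the lower bound, we may assume that $\Psi(\tau)>0$. It suffices to consider parameters $\rho=\rho_N\ge0$ along a subsequence on which $\la/\log N\to p\in[0,\infty]$. There are three cases.

If $p=\infty$, then $E_L\ge E_1\to\infty$ by Theorem \ref{Th1}.

If $p\le1$, then (\ref{EL}), the inequality $|U|^2\ge\mu\rho$, and Lemma \ref{L6} give $\liminf E_L^2\ge\Psi(\tau/p)\ge\Psi(\tau)$.

Let $1<p<\infty$. On the circle, $|G_k|\le|M_k|+|M_{k-1}|$, where $M_{-1}=0$. Hence
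\[
\max_{j<L}\|M_jU\|_\O\ge\frac12\max_{k<L}|G_k|\,\|U\|_\O\ge\frac{\|M_{L-1}\|}{2\sqrt L}\|U\|_\O.
\]
By (\ref{EL}) and Lemma \ref{L4}(i), $E_L^2\ge cB(\rho)/(LN)$ for large $N$, where $B(\rho)=\|M_{L-1}\|^2/\mu_\infty$.

Let ${\cal G}$ be the lower triangular Toeplitz operator on $\ell_2^+$ with symbol $G$. The factorization $w=\mu_\infty|G|^{-2}$ gives $((1+\rho)I-A)^{-1}=\mu_\infty^{-1}{\cal G}{\cal G}^*$. So $B(\rho)$ is the $L$th diagonal entry of $((1+\rho)I-A)^{-1}$, and it is non-increasing in $\rho$. Choose $\tilde p\in(1,p)$ with $\Psi(\tau/\tilde p)>0$. For large $N$, Lemma \ref{L6} gives
\[
B(\rho_N)\ge B(N^{-\tilde p})\sim\Psi(\tau/\tilde p)N^{\tilde p}.
\]
Hence $E_L\to\infty$ in this case too. $\Box$

\medskip
Corollary \ref{Cor2} follows from Theorem \ref{Th3}, since $E_L$ is non-decreasing in $L$ and $\Psi$ is continuous.

\subsection{The joint limit and the guard band}
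{\em Proof of Theorem \ref{Th4}.} Suppose that $\rho_N\not\to0$ and that $y_N=y_{\rho_N,N}\to x_+$. Since $A_N\to A$ strongly and $\|A_N\|\le1$,
\[
\rho_Ny_N=A_Ny_N-y_N+a(x)\to Ax_+-x_++a(x)=0.
\]
Thus $x_+=0$, and such $x$ form a proper closed subspace of $\XN$.

Let $\rho_N\to0$. By the uniform boundedness principle, it suffices to show that the operators $Y_N:x\mapsto\Ind_{D_N}y_{\rho_N,N}$ on $\XN$ are not uniformly bounded. Assume that they are, and extend them to complex sequences by linearity. We pass to a scaling limit at the band edge, a familiar device in the theory of finite sections with discontinuous symbols \cite{HRS}.

Define an isometry $J_N$ from the complex space $\ell_2$ into $L_2(\R)$ by
\[
(J_Nv)(u)=\sqrt N\,e^{-i\O t}v(t),\qquad(t-1)/N<u\le t/N.
\]
Let ${\cal S}$ be the set of functions $\varphi(u)=\int\tilde\varphi(\xi)e^{i\xi u}d\xi$ with $\tilde\varphi\in C_c^\infty(\R\setminus\{0\})$. It is dense in $L_2(\R)$. Let $\Pi$ be the orthogonal projection onto the frequencies $\xi<0$. For $\varphi\in{\cal S}$, put $\varphi_N(t)=N^{-1/2}e^{i\O t}\varphi(t/N)$. Then $J_N\varphi_N\to\varphi$ in $L_2(\R)$. The frequencies of $\varphi_N$ are $\O+\xi/N$, so $h\circ\varphi_N=(\Pi\varphi)_N$ for large $N$.

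Fix a non-zero $\phi\in{\cal S}$ with $\Pi\phi=\phi$. Then $\phi_N$ is band-limited for large $N$, and the sequences $v_N=\Ind_{\{t\le0\}}\phi_N+Y_N\phi_N$ are bounded in $\ell_2$. Along a subsequence, $J_Nv_N$ converges weakly to some $v\in L_2(\R)$. Clearly, $v=\phi$ on $(-\infty,0)$ and $v=0$ on $(1,\infty)$. For $\varphi\in{\cal S}$,
\[
(J_N(h\circ v_N),\varphi)=(h\circ v_N,\varphi_N)+o(1)=(v_N,(\Pi\varphi)_N)+o(1)\to(v,\Pi\varphi).
\]
So $J_N(h\circ v_N)\to\Pi v$ weakly. Equation (\ref{eqN}) says that $h\circ v_N=(1+\rho_N)v_N$ on $D_N$. Hence $v-\Pi v=0$ on $(0,1)$.

By the uniqueness theorem for $H^2$, a function in $L_2(\R)$ with spectrum on a half-line cannot vanish on an interval unless it is zero. Applied to $v-\Pi v$, this gives $v=\Pi v$. Applied to $v$, which vanishes on $(1,\infty)$, it gives $v=0$. Then $\phi$ vanishes on $(-\infty,0)$, so $\phi=0$. This is a contradiction. $\Box$

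\medskip
{\em Proof of Theorem \ref{Th5}.} Here $\la=c_*N\Delta\ge1$, so $\La\le2\la$. Put $\kappa=(1-\t)/16$, so that $\rho/\mu_\infty=e^{-16\kappa\la}$. If $c_*$ is small enough, then Lemmas \ref{L2} and \ref{L3} apply and give
\[
\mu/\mu_\infty\le e^{2\kappa\la},\qquad|U|^2\le\mu\rho\,e^{2\kappa\la}\quad\hbox{for }|\o|\le\O-\Delta.
\]
Hence $\delta_l\le2e^{\kappa\la}$, and $|U|/\mu\le e^{-7\kappa\la}$ for these $\o$.

On $|z|=\kappa$, we have $|g(z)|\le\kappa$. Cauchy's inequality gives $|G_k|\le e^{\kappa\la}\kappa^{-k}$, so $|M_j|\le2e^{\kappa\la}\kappa^{-j}$ on the unit circle. By (\ref{Fj}),
\[
|F_j|\le10\,e^{-5\kappa\la}\kappa^{-j},\qquad|\o|\le\O-\Delta,\quad0\le j\le n.
\]
If $j\log(1/\kappa)\le\kappa\la$, then $j\le n$ and this bound is at most $10e^{-4\kappa\la}$. The theorem follows from (\ref{err}), with $c=c_*\kappa/\log(1/\kappa)$. $\Box$

\section{A numerical illustration}
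Let $\O=\pi/2$, one of the bands used in the experiments of \cite{D}. The figures below are values of the leading asymptotic terms; they do not come from simulation. Theorem \ref{Th2} gives
\[
\rho_N^*=\frac1{\pi^2N},\qquad\inf_{\rho\ge0}E_1(\rho,N)\sim(\pi^2N)^{-1/4}.
\]
The right-hand side equals $0.1$ for $N\approx10^3$ and $0.01$ for $N\approx10^7$. By the upper bound of \cite{HZ}, an optimal method reaches the error $0.01$ from $17$ past samples. The critical horizon in Corollary \ref{Cor2} is $(\log N)/(2\pi)$. At this rate, one more step corresponds to multiplying $N$ by $e^{2\pi}\approx535$.

\section{Discussion and future development}
The paper determines how far the truncated equation of \cite{D} can be improved by tuning its regularization parameter. On the full class of band-limited inputs, the best worst-case error on a fixed horizon decays polynomially, and the attainable horizon is logarithmic in the size of the matrix. The lower bounds remain valid in the worst case over bounded observation noise, since zero noise is admissible. Theorem \ref{Th5}, on the other hand, is a statement about exact data, and its constant $c$ has not been optimized.

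Several questions are left open. We assumed that the entire past is available, whereas the experiments in \cite{D} truncate the input as well as the matrix. It would be useful to find the corresponding correction to the term $(2\pi^2N)^{-1}$ in Theorem \ref{Th1}. Our lower bounds also do not cover a choice of $\rho$ that depends on the data, or regularization by early stopping of the iteration in \cite[Remark 1]{D}. Finally, it would be interesting to find the best exponent in Theorem \ref{Th5} for a given guard band.

\end{document}
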